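\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}

\title{A Short Proof of the Local Separation Principle around Permanent
Trajectories on Lie Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A feedback and an observer designed separately for a linear time-invariant
system keep their eigenvalues when they are connected. Bonnabel, Martin,
Rouchon and Sala\"un showed that this remains true locally for an invariant
system on a Lie group, around its permanent trajectories, when the feedback
and the observer respect the symmetry. This paper gives a simpler proof of
their theorem. The state and its estimate are both written in the frame of
the reference trajectory. The product rule then turns the closed loop into an
ordinary observer-controller at an equilibrium. Neither the non-linear
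equation of the estimation error nor any Lie algebra computation is needed.
The argument is applied to a wheeled robot, and to mechanical systems with
measured velocity and position-independent force derivatives.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Output feedback for linear time-invariant systems rests on the separation
principle: the closed-loop spectrum consists of the spectrum of the state
feedback and that of the observer. For non-linear systems one must work
locally or assume more, see e.g. \cite{vidyasagar}, \cite{atassi} and
recently \cite{gokhale}. Linearization settles the local question at an
equilibrium. Along a moving reference it generally produces time-varying
matrices, whose eigenvalues do not decide stability.

Symmetries can remove this time dependence. They were used for tracking by
\cite{martin}, and for observer design by \cite{bmr08,bmr09}, who singled out
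the \emph{permanent} trajectories. \cite{bmrs} combined the two designs for
an invariant system on a Lie group. Their controller is a feedback on the
invariant tracking error, fed by a linear observer of that error or by an
invariant observer of the state. Their theorem is that, around a permanent
trajectory, the linearized closed loop is time-invariant and has the
eigenvalues of the two designs. The trajectory is thus locally stabilized if
all these eigenvalues have negative real parts.

Their proof is the only one we know for the general statement, and it uses
two moving frames. The state $x$ is seen from the reference $x_r$, and the
estimate $\hat x$ is seen from $x$. A non-linear equation is derived for each
of the errors $x_r^{-1}x$ and $x^{-1}\hat x$. Each equation is then
linearized through the exponential map, which brings in the mixed second
derivative of the group law and the derivative of the action on the inputs.
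\cite{diemer} likewise carry out two error computations for a discrete-time
car.

We use one frame, and look at both $x$ and $\hat x$ from $x_r$. This
subtracts the \emph{same} vector field from the plant and from the observer.
The observer therefore remains a copy of the plant plus a correction, and the
subtraction used in the linear theory applies as it stands. The second error
equation and both Lie algebra computations drop out of the proof.

The theorem is due to \cite{bmrs}, and the tools used here are classical.
Freezing a steady motion by a moving frame is standard for relative
equilibria (see e.g. \cite{krupa,marsden} for this notion) and for the
trimming trajectories of vehicles \citep{kaminer}. In vector spaces it is
customary to measure both state and estimate from the reference, as in
\cite{vandenberg}. Our contribution is the observation that these two devices
suffice to prove the theorem.

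In Section~\ref{sec:linear}, we recall the linear argument. In
Section~\ref{sec:main}, we prove the theorem for both control laws of
\cite{bmrs}. The remaining sections are applications. Section~\ref{sec:robot}
treats a robot moving at constant non-zero speed on a line or a circle.
Section~\ref{sec:mech} recovers the extension of \cite{bmrs} to mechanical
systems with measured velocity, under their hypothesis on the forces.

\section{Separation at an equilibrium}\label{sec:linear}

Consider a linear time-invariant plant with input $\nu$, and its observer:
\begin{align}
\dot z&=Az+B\nu,\label{eq:lin1}\\
\dot{\hat z}&=A\hat z+B\nu-L_0C(\hat z-z).\label{eq:lin2}
\end{align}
By subtraction, $\delta:=\hat z-z$ satisfies $\dot\delta=(A-L_0C)\delta$
whatever the input. With $\nu=-K\hat z$, the pair $w=(z,\delta)$ thus obeys
$\dot w=Mw$, where
\begin{equation}\label{eq:M}
M=\begin{pmatrix}A-BK&-BK\\0&A-L_0C\end{pmatrix}.
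\end{equation}
The characteristic polynomial of $M$ is the product of those of its diagonal
blocks.

We also use Lyapunov's linearization theorem: if a time-invariant, locally
Lipschitz system reads $\dot w=Mw+o(|w|)$ with $M$ Hurwitz, its origin is
locally exponentially stable. Indeed, if $P>0$ solves
$M^TP+PM=-\mathrm{Id}$, the derivative of $w^TPw$ is $-|w|^2+o(|w|^2)$.

\section{Separation for invariant systems}\label{sec:main}

Consider the smooth system
\begin{equation}\label{eq:sys}
\dot x=f(x,u),\qquad y=h(x,u).
\end{equation}
The state lies in a Lie group $G$ of dimension $n$ with identity $e$. The
input and the output lie in open subsets of $\RR^m$ and $\RR^p$, on which $G$
acts smoothly on the left. These actions, written $gu$ and $gy$, need not be
linear. For a tangent vector $\xi$ of $G$, we write $g\xi$ and $\xi g$ for
its images under left and right translation by $g$.

\begin{defn}
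System \eqref{eq:sys} is \emph{invariant} when the identities
$f(gx,gu)=gf(x,u)$ and $h(gx,gu)=gh(x,u)$ hold for all $g,x,u$.
\end{defn}

\begin{defn}
A solution $(x_r,u_r)$ of \eqref{eq:sys} is \emph{permanent} when
$I_r:=x_r^{-1}u_r$ does not vary with time.
\end{defn}

Let \eqref{eq:sys} be invariant and let $(x_r,u_r)$ be a reference solution.
By invariance, $\dot x_r=x_r\omega$ with $\omega:=f(e,I_r)$. Write an
\emph{arbitrary} differentiable curve in $G$ as $x=x_rz$. The product rule
gives $\dot x=x_r(\omega z+\dot z)$, that is
\begin{equation}\label{eq:frame}
\dot z=x_r^{-1}\dot x-\omega z.
\end{equation}
With $v:=x_r^{-1}u$, the plant therefore becomes
\begin{equation}\label{eq:plant}
\dot z=F(z,v):=f(z,v)-\omega z,\quad x_r^{-1}y=h(z,v),
\end{equation}
and the reference becomes the equilibrium $(z,v)=(e,I_r)$. The quantities
\[
z=x_r^{-1}x,\quad \nu:=v-I_r,\quad \eta_y:=x_r^{-1}y-h(e,I_r)
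\]
are the tracking errors of \cite{bmrs}.

Fix any chart centred at $e$, and identify points near $e$ and their tangent
vectors with their coordinates in $\RR^n$. Let $A,B$ be the two partial
derivatives of $F$ at $(e,I_r)$, and $C,D$ those of $h$. By definition,
\begin{equation}\label{eq:ABCD}
\dot z\simeq Az+B\nu,\qquad \eta_y\simeq Cz+D\nu.
\end{equation}
Here and below, $\simeq$ means equality up to $o(|z|+|\hat z|+|\nu|)$ at
fixed $I_r$, where $\hat z$ will be the estimate of $z$. To first order the
plant is thus \eqref{eq:lin1}. It remains to see that each observer is
\eqref{eq:lin2}.

\subsection{Feedback from a linear observer}

Given matrices $K$ and $L_0$, the first control law has state
$\hat z\in\RR^n$ and reads\footnote{Eliminating $\nu$ gives the matrix
$A-BK-L_0C+L_0DK$ in front of $\hat z$. Its last term is misprinted as $BLD$
in the arXiv version of \cite{bmrs}.}
\begin{equation}\label{eq:law1}
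\begin{aligned}
u&=x_r(I_r+\nu),\qquad \nu=-K\hat z,\\
\dot{\hat z}&=A\hat z+B\nu-L_0(C\hat z+D\nu-\eta_y).
\end{aligned}
\end{equation}
Since $\eta_y\simeq Cz+D\nu$, this observer is \eqref{eq:lin2} to first
order.

\subsection{Feedback from an invariant observer}\label{sec:invobs}

The second control law has state $\hat x\in G$ and reads
\begin{equation}\label{eq:law2}
\begin{aligned}
u&=x_r\bigl(I_r-K\kappa(x_r^{-1}\hat x)\bigr),\\
\dot{\hat x}&=f(\hat x,u)-\hat xL\eps_y,\\
\eps_y&=\hat x^{-1}h(\hat x,u)-\hat x^{-1}y.
\end{aligned}
\end{equation}
Here $\kappa$ is any smooth map from a neighbourhood of $e$ to $T_eG$ with
$\kappa(e)=0$ and $d\kappa(e)=\mathrm{Id}$. The gain $L:\RR^p\to T_eG$ is a
matrix which may be any locally Lipschitz function of
$(\hat x^{-1}u,\eps_y)$. We set $L_0:=L(I_r,0)$.

Put $\hat z:=x_r^{-1}\hat x$, so that
$\nu=-K\kappa(\hat z)\simeq-K\hat z$. Identity \eqref{eq:frame} for the curve
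$\hat x$, together with invariance, gives
\begin{equation}\label{eq:obs}
\begin{aligned}
\dot{\hat z}&=F(\hat z,v)-\hat zL(\hat z^{-1}v,\eps_y)\,\eps_y,\\
\eps_y&=\hat z^{-1}h(\hat z,v)-\hat z^{-1}h(z,v),
\end{aligned}
\end{equation}
with the same $F$ as in \eqref{eq:plant}.

As a function of $(z,\hat z,v)$, the error $\eps_y$ vanishes whenever
$\hat z=z$. Its linear part at $(e,e,I_r)$ therefore depends on $\hat z-z$
only. For $\hat z=e$ and $v=I_r$ we have
$\eps_y=h(e,I_r)-h(z,I_r)\simeq-Cz$. Hence
\[
\eps_y\simeq C(\hat z-z).
\]
The matrix $\hat zL$ that multiplies $\eps_y$ in \eqref{eq:obs} is
continuous, and equals $L_0$ at $(e,e,I_r)$. So this observer too is
\eqref{eq:lin2} to first order.

\subsection{The closed loop}

We can now conclude.

\begin{thm}[\cite{bmrs}]\label{thm:main}
Let the smooth system \eqref{eq:sys} be invariant and let $(x_r,u_r)$ be
permanent. Apply either \eqref{eq:law1}, or \eqref{eq:law2} with $\kappa$ and
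$L$ as in Section~\ref{sec:invobs}. Describe the closed loop by the tracking
error $x_r^{-1}x$ and the estimation error, which is $\hat z-z$ for
\eqref{eq:law1} and $x^{-1}\hat x$ for \eqref{eq:law2}. Then:
\begin{itemize}
\item the closed loop is time-invariant, and zero error is an equilibrium;
\item its linearization there is \eqref{eq:M}, whose spectrum is the union,
with multiplicities, of the spectra of $A-BK$ and $A-L_0C$;
\item if these two matrices are Hurwitz, the equilibrium is locally
exponentially stable.
\end{itemize}
\end{thm}

\begin{pf}
In the variables $(z,\hat z)$, time enters the closed loop only through
$I_r$, which is constant. We have seen that to first order the loop is
\eqref{eq:lin1}--\eqref{eq:lin2} with $\nu=-K\hat z$. Section~\ref{sec:linear}
gives the three assertions in the variables $(z,\hat z-z)$.

For \eqref{eq:law2}, the error $x^{-1}\hat x=z^{-1}\hat z$ equals $e$ when
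$\hat z=z$, and equals $\hat z$ when $z=e$. Hence
$z^{-1}\hat z\simeq\hat z-z$. Passing to $(z,z^{-1}\hat z)$ is thus a
time-independent smooth change of variables tangent to the identity, and it
preserves the three assertions.\hfill$\square$
\end{pf}

The two diagonal blocks are those of the separate designs. The state feedback
$\nu=-K\kappa(z)$ in \eqref{eq:plant} has linearization $A-BK$. The observer
running alone along the reference corresponds to $z=e$ and $\nu=0$. Its error
is then $\hat z$, with linearization $A-L_0C$. In particular, stabilizing
constant gains exist if $(A,B)$ is stabilizable and $(A,C)$ is detectable.

The first-order expansions did not use permanence. Along any reference the
linearized closed loop is still \eqref{eq:M}, with entries evaluated at
$I_r(t)$, although its eigenvalues then no longer decide stability.

Finally, the proof needs no formula for $A$, but that of \cite{bmrs} is
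easily recovered. By invariance,
\[
F(z,zI_r)=z\omega-\omega z=(\mathrm{Ad}_z\omega-\omega)z.
\]
Differentiating at $e$ in the direction $\xi$ gives
\[
A\xi=[\xi,\omega]-B(\xi I_r),\qquad B=\partial_2f(e,I_r),
\]
where $\xi I_r$ is the corresponding derivative of $z\mapsto zI_r$.

\section{Example: a wheeled robot with range measurements}\label{sec:robot}

The robot of \cite{bmrs} has position $q\in\RR^2$ and heading $\theta$, with
\[
\dot q=u_1(\cos\theta,\sin\theta)^T,\qquad \dot\theta=u_1u_2.
\]
It measures $\lambda_i=|q-q_i|^2$ for known landmarks $q_i$, which we assume
are not all collinear. The linear equations
\[
\lambda_i-\lambda_1=|q_i|^2-|q_1|^2-2(q_i-q_1)^Tq
\]
then determine $q$, and we take $y=q$ as the output. The resulting observer
differs from the one in their example, which treats the landmarks as inputs.

The system is invariant on $G=SE(2)$, acting trivially on $u$ and by rigid
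motions on $y$. Permanence means that $u_r=(a,b)$ is constant. For $a\neq0$
the reference is a line or a circle. With $z_3$ the heading error,
\eqref{eq:plant} has
\[
F(z,v)=\begin{pmatrix}
v_1\cos z_3-a+abz_2\\ v_1\sin z_3-abz_1\\ v_1v_2-ab
\end{pmatrix}
\]
and $h(z,v)=(z_1,z_2)^T$. Thus $C$ selects the first two coordinates, and
\[
A=\begin{pmatrix}0&ab&0\\-ab&0&a\\0&0&0\end{pmatrix},\qquad
B=\begin{pmatrix}1&0\\0&0\\b&a\end{pmatrix}.
\]

Let $a\neq0$. The first and third rows of $A-BK$ can be assigned freely, and
we choose $(-k_1,0,0)$ and $(0,-k_2/a,-k_3)$. So can the first two columns of
$A-L_0C$, and we choose $(-l_1,0,0)^T$ and $(0,-l_2,-l_3/a)^T$. By
Theorem~\ref{thm:main}, either control law yields the characteristic
polynomial
\[
(s+k_1)(s^2+k_3s+k_2)(s+l_1)(s^2+l_2s+l_3).
\]
The reference is locally exponentially stabilized when the six gains are
positive.

\section{Mechanical systems with measured velocity}\label{sec:mech}

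Following \cite{bmrs}, consider the smooth fully actuated system
\begin{align*}
\dot x&=f(x,\zeta),\qquad y=h(x),\\
\dot\zeta&=Q(\zeta)+J^{-1}\bigl(\Phi(x,\zeta)+u\bigr),
\end{align*}
where the body velocity $\zeta\in\RR^n$ is measured, $J$ is the constant
inertia matrix and $\Phi$ is the external force. The first line is assumed
invariant, with $\zeta$ as an input on which $G$ acts trivially. Their
hypothesis is that the derivatives of $\Phi$ do not depend on $x$. We take
the derivative in position to be that of $z\mapsto\Phi(xz,\zeta)$ at $e$.

Let the reference have constant velocity $\zeta_r$, so that
$u_r=-JQ(\zeta_r)-\Phi(x_r,\zeta_r)$. The function
\[
\Psi(z,\zeta):=\Phi(x_rz,\zeta)-\Phi(x_r,\zeta_r)
\]
vanishes at $(e,\zeta_r)$, and by hypothesis its differential does not depend
on $x_r$. Hence $\Psi$ itself does not depend on $x_r$ on a connected
neighbourhood of $(e,\zeta_r)$.

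Run the observer of \eqref{eq:law2} with input $\zeta$, put
$\nu=\zeta-\zeta_r$, and apply $u=u_r-K_1\kappa(\hat z)-K_2\nu$. The closed
loop consists of \eqref{eq:plant} and \eqref{eq:obs} with $v=\zeta$, and of
\[
\dot\nu=Q(\zeta)-Q(\zeta_r)
+J^{-1}\bigl(\Psi(z,\zeta)-K_1\kappa(\hat z)-K_2\nu\bigr).
\]
It is time-invariant. As before, $\delta=\hat z-z$ satisfies
$\dot\delta\simeq(A-L_0C)\delta$, and for $\delta=0$ the equations of
$(z,\nu)$ are those of the state feedback. The linearization in the variables
$((z,\nu),\delta)$ is therefore block triangular, with the state feedback and
the observer as diagonal blocks. If both blocks are Hurwitz, the reference is
locally exponentially stabilized.

\section{Conclusion}

Seen from a permanent reference, an invariant system and its invariant
observer are a time-invariant plant and a corrected copy of that plant, both
near an equilibrium. The local separation principle of \cite{bmrs} then
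follows from the linear one. The proof rests on the product rule
\eqref{eq:frame} and on the fact that the correction vanishes when the
estimate is exact.

\end{document}
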